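# One stage of waste: interval mappings of long exponential pipelines onto random-speed processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the period of a pipeline on different-speed processors is NP-hard, because the order of the processors must be chosen. We determine what this choice is worth on random instances. The $n$ stage weights are independent exponential variables. The $p$ speeds are independent, with a density bounded above and below on a fixed interval, and $n\ge p^{1+\alpha}$ for a fixed $\alpha>0$. When all data sizes are equal, we prove that the capacity left unused in one period by an optimal interval mapping, summed over all processors, converges in probability to exactly one average stage. Any order fixed in advance wastes $(1+o(1))p$ stages, and a randomized polynomial heuristic wastes $O(\log p)$. With independent uniform data sizes and $n\ge p^{3/2+\alpha}$, the optimal waste, communications included, is $\Theta(\sqrt p)$.

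## 1 Introduction

A common way to run a pipeline on a cluster is to cut it into intervals of consecutive stages and to give each interval to its own processor. The longest processing time of an interval is the period of the mapping. If stages could be divided at will and communications were free, the period would be the total work divided by the total speed. Since stages are indivisible, processors spend part of each period idle. We call the total capacity lost in one period the *waste*, and we measure it in average stages.

Benoit, Rehn-Sonigo and Robert [3] proved that minimizing the period is NP-hard when processors have different speeds, even without communications. The difficulty comes from the $p!$ possible orders of the processors, since the problem is polynomial for a fixed order [15]. They then compared several heuristics on random pipelines and random platforms. Such experiments rank the heuristics, but they do not say where the optimum lies. How much does an optimal mapping waste on a random instance, and how much is gained by searching over the orders?

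One expects each processor to lose a fraction of a stage, for a total of order $p$. This is indeed what happens with identical processors. The purpose of this paper is to show that heterogeneous platforms do far better. Take exponential stage weights, independent speeds with a density bounded above and below on a fixed interval, and $n\ge p^{1+\alpha}$. With probability tending to one, the waste is as follows.

| Data sizes | Mapping | Waste |
|---|---|---|
| equal | best for an order fixed in advance (Theorem 1) | $(1+o(1))p$ |
| equal | **optimal (Theorem 2)** | $1+o(1)$ |
| equal | randomized polynomial heuristic (Theorem 3) | $O(\log p)$ |
| independent uniform, $n\ge p^{3/2+\alpha}$ | optimal, and the heuristic (Theorem 4) | $\Theta(\sqrt p)$ |

The second line is the main result: the whole platform wastes a single stage, however many processors it has. It is an existence result, and we know no polynomial algorithm that attains it.

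Section 2 describes the model. Section 3 contains the lower bounds and the main theorem. The heuristic and the effect of random communications are analyzed in Section 4. Earlier work, including the origin of our tools, is reviewed in Section 5, and Section 6 lists open questions.

## 2 Framework

**Applicative framework.** The pipeline has $n$ stages, whose weights are independent exponential variables with the same mean. The unit of work is their average, so the total work is $n$. We lay the stages end to end on $[0,n]$ and call their endpoints *cuts*. The $n-1$ interior cuts are distributed as independent uniform points of $[0,n]$. Each cut carries a data size, which is the volume communicated there.

**Target platform.** There are $p$ processors, joined by links of bandwidth $1$. Their speeds $s_1,\dots,s_p$ are independent of each other and of the pipeline. They have a fixed common density on $[1,\beta]$, where $\beta>1$, and this density lies between two positive constants. We write $S=\sum_u s_u$ and $\lambda=n/p$.

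**Mapping problem.** As in [3], a mapping divides $[0,n]$ at cuts into at most $p$ intervals and assigns them to distinct processors. If processor $u$ receives $[x,x']$, and the data sizes at $x$ and $x'$ are $\delta$ and $\delta'$, it needs time $\delta+(x'-x)/s_u+\delta'$. The period is the largest of these times. Equal data sizes add the same constant to every period, so in that case we set them to zero. Random data sizes appear only in Section 4.

**Definition 1.** The *waste* of a mapping of period $T$ is $ST-n$. The minimum waste is denoted by $\Delta$.

To decide whether $\Delta\le t$, we put $T=(n+t)/S$ and call $c_u=Ts_u$ the *capacity* of $u$. Capacities lie in $[T,\beta T]$ and sum to $n+t$. For all values of $t$ considered below, $\lambda/\beta\le T\le2\lambda$.

A set $V$ of processors *covers* $[x,x']$ if this interval can be divided into $|V|$ parts, one for each processor, none longer than the capacity of its processor. The *loss* of the cover is $c(V)-(x'-x)$, where $c(V)=\sum_{u\in V}c_u$.

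**Conventions.** Limits are taken as $p\to\infty$, and "whp" means with probability $1-o(1)$. Constants may depend on $\alpha$ and on the speed density. The notation $\tilde O$ also hides fixed powers of $\log p$. We write $(m)_r=m(m-1)\cdots(m-r+1)$.

We use the following standard coupling. For $n^{-1/3}\le\zeta<1$, whp the interior cuts contain a Poisson process of rate $1-\zeta$ on $(0,n)$ and are contained in one of rate $1+\zeta$. These processes are extended to the whole line when convenient.

## 3 Asymptotic results

Throughout this section, data sizes are zero. We start with two simple results, which hold for arbitrary fixed speeds in $[1,\beta]$.

**Lemma 1.** For $0<t<\lambda/\beta$, we have $\Pr(\Delta\le t)\le p\,\big(te^{-1/(2\lambda)}\big)^{p-1}$.

*Proof.* Every capacity exceeds $t$, so a mapping of waste at most $t$ uses all processors. Fix their order, and let $x_1<\dots<x_{p-1}$ be the division points. The losses of the first $p-1$ processors are nonnegative and sum to at most $t$. This confines $(x_1,\dots,x_{p-1})$ to a simplex of volume $t^{p-1}/(p-1)!$. The expected number of such mappings is therefore at most
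$$p!\,\frac{t^{p-1}}{(p-1)!}\prod_{i=1}^{p-1}\Big(1-\frac in\Big)\le p\,t^{p-1}e^{-(p-1)/(2\lambda)}.\qquad\square$$

**Theorem 1.** Let $n\ge p^{1+\alpha}$ with $\alpha>0$ fixed. If the processor order is chosen independently of the pipeline, the best mapping in this order has waste $(1+o(1))p$ whp. In particular, $\Delta=(1+o(1))p$ whp for identical processors.

*Proof.* Take $t=ap$ for a positive constant $a\ne1$, and number the processors in the given order. Adding cuts can only help. By the coupling, we may thus replace the interior cuts by a Poisson process of rate $\rho=1+o(1)$.

Let $x_0=0$, and let $x_i$ be the last cut not exceeding $x_{i-1}+c_i$. The period $T$ is feasible exactly when $x_{i-1}+c_i\ge n$ for some $i\le p$. While all losses $x_{i-1}+c_i-x_i$ stay below $T/2$, each step examines a new part of the line. So, except with probability $pe^{-\rho T/2}=o(1)$, the losses agree with independent exponential variables of rate $\rho$. Hence whp
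$$\max_i\,(x_{i-1}+c_i)=n+t-(1+o(1))p.$$
The period is therefore feasible whp if $a>1$, and infeasible whp if $a<1$. $\square$

With random speeds and a free order, Lemma 1 turns out to be sharp.

**Theorem 2.** For every fixed $\alpha>0$ there is $c>0$ such that, in the model of Section 2 with equal data sizes and $n\ge p^{1+\alpha}$, whp
$$1-\frac{2\log p}{p}\ \le\ \Delta\ \le\ 1+p^{-c}.$$

The lower bound follows from Lemma 1. That lemma also shows that the conclusion can fail when $n$ is linear in $p$: for a constant $\lambda>2\beta$, whp $\Delta\ge e^{1/(2\lambda)}-o(1)$.

The upper bound is proved in two steps. We first show that almost any set of $k=o(p)$ processors can be held in reserve while nearly all the others cover an initial segment with loss $1+o(1)$. We then use the freedom in the choice of the reserve to cover the rest of the pipeline with loss $o(1)$.

### 3.1 Parameters and tools

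We may assume that $\alpha\le1$ and that $p$ is large. Put
$$K=\lfloor p^{\alpha/200}\rfloor,\quad g=\lceil500/\alpha\rceil,\quad\varepsilon=K^{-1/(3g)},\quad k=\lfloor p/K^2\rfloor,\quad k_1=\lfloor p/K^4\rfloor.$$
Then $p,\lambda\ge K^{200}$, $K^g\ge p^2$ and $1/K=o(\varepsilon)$. We prove that whp $\Delta\le t:=1+17\varepsilon$.

Let $\Pi_1,\Pi_2,\Pi_3$ be Poisson processes of rates $1-3\varepsilon$, $\varepsilon$ and $\varepsilon$, independent of each other and of the speeds. By the coupling, it is enough to cover $[0,n]$ using division points from these processes.

**Lemma 2.** Whp the speeds are *regular*, in the following sense. For $j\in\{1,2,3\}$ and every interval $I$, at most $\tilde O(1+p^j|I|/\lambda)$ sets of $j$ processors have total capacity in $I$.

*Proof.* Since $T=\Theta(\lambda)$, it suffices to show that every interval of length $p^{-j}$ contains the total speed of $O(\log^jp)$ sets of size $j$. We need only consider the $O(p^j)$ relevant intervals of a grid.

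Let $r=\lceil\log p\rceil$. A given grid interval contains the total speeds of $r$ disjoint $j$-sets with probability at most $O(1)^r/r!=p^{-\omega(1)}$. So whp, for each grid interval, all the $j$-sets in question meet one set of at most $jr$ processors. By induction on $j$, each processor belongs to $O(\log^{j-1}p)$ of them. $\square$

**Lemma 3.** Fix regular speeds, a number $0<\eta\le1$ and integers $y_i\in[1,K^2]$. Draw $u_1,u_2,\dots$ uniformly without replacement from a set of processors, and consider the integer walk
$$z_i=z_{i-1}+\lfloor c_{u_i}/\eta\rfloor-y_i.$$
Suppose that at least $N\ge6$ processors remain as long as the walk is below an integer $z$. Then, for $j\in\{2,3\}$,
$$\Pr(z_i=z\text{ for some }i\ge j)=\tilde O\Big(\frac{1+p^j\eta/\lambda}{N^j}\Big).$$

*Proof.* Each step lies between $3T/(4\eta)$ and $\beta T/\eta$. So there are only $O(1)$ times at which the walk is below $z$ and within $j\beta T/\eta$ of it. To land on $z$ exactly $j$ steps after such a time, the next $j$ processors must have total capacity in a prescribed interval of length $j\eta$. Regularity bounds the number of such choices, and each has conditional probability at most $1/(N)_j$. $\square$

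The lemma also applies after conditioning on an initial part of the walk.

The next lemma is the planting argument of Mossel, Niles-Weed, Sun and Zadik [13], in the form that we need.

**Lemma 4.** Let $\gamma,\gamma'$ be independent, identically distributed $\ell$-subsets of a finite set. Let $Y$ contain each element independently with probability $q$. Suppose that, with probability at least $1-\zeta$ over $\gamma$,
$$\mathbb E_{\gamma'}\big[q^{-|\gamma\cap\gamma'|}\,\mathbf 1\{|\gamma\cap\gamma'|>d\}\big]\le\zeta^2.\tag{1}$$
Then, with probability at least $1-3\zeta$, some possible value of $\gamma'$ has at most $d$ elements outside $Y$.

*Proof.* Put $F(A)=q^{-\ell}\Pr(\gamma'\subseteq A)$, and take $Y$ independent of $\gamma$. The law of $Y\cup\gamma$ has density $F$ with respect to the law of $Y$. Hence $\Pr(F(Y\cup\gamma)\le\zeta)\le\zeta$.

Consider the contribution to $F(Y\cup\gamma)$ of the sets $\gamma'$ with $|\gamma\cap\gamma'|>d$. Given $\gamma$, its expectation is the left side of (1). So it exceeds $\zeta$ with probability at most $2\zeta$. Outside these two events, some $\gamma'\subseteq Y\cup\gamma$ satisfies $|\gamma\cap\gamma'|\le d$. $\square$

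Finally, we quote a theorem of Frankston, Kahn, Narayanan and Park [8, Theorem 1.6 and Remark 2.2].

**Spread theorem.** There is an absolute constant $C$ with the following property. Let $X$ be a random $\ell$-subset of a finite set such that $\Pr(Z\subseteq X)\le\sigma^{|Z|}$ for all $Z$. Retain each element independently with a probability of at least $C\sigma\log\ell$. Then the retained set contains a possible value of $X$, with probability tending to one as $\ell\to\infty$.

### 3.2 Mapping most of the pipeline

**Definition 2.** A set $R$ of $k$ processors is *reservable* if there is a set $V$, disjoint from $R$, such that:

- at most $3k_1$ processors lie outside $V\cup R$;
- $V$ covers some interval $[0,x]$ with loss at most $1+12\varepsilon$, where $x$ and all division points belong to $\Pi_1\cup\Pi_2$.

Fix a $k$-set $R$, and a set $Q$ of $k_1$ *spare* processors outside $R$. Let $U$ consist of the other $m=p-k-k_1$ processors. Put
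$$\ell=m-k_1,\qquad\eta=\frac1{Kp},\qquad M=\lceil(1+10\varepsilon)Kp\rceil,\qquad C_u=\lfloor c_u/\eta\rfloor.$$
*Cell* $z$ is the interval $[z\eta,(z+1)\eta)$. It is *open* if it meets $\Pi_1$, and *closed* otherwise. Cells are open independently, with a probability $q\ge(1-4\varepsilon)\eta$. Therefore
$$q(M-p)\ge(1-4\varepsilon)(1+9\varepsilon)\ge1+4/K.\tag{2}$$

A *route* consists of:

- an offset $o\in\{0,\dots,p-1\}$;
- distinct processors $u_1,\dots,u_\ell\in U$;
- positive integer *slacks* $y_1,\dots,y_\ell$ whose sum is at most $M$.

Its cells are $z_1<\dots<z_\ell$, where $z_0=-o$ and $z_i=z_{i-1}+C_{u_i}-y_i$. There are $p\,(m)_\ell\binom M\ell$ routes.

Take $x_0=0$ and any point $x_i$ in cell $z_i$. Since $y_i\ge1$, we have $x_i-x_{i-1}\le c_{u_i}$. So the route gives a cover of $[0,x_\ell]$, whose loss is at most
$$\eta\Big(\ell+o+\sum_iy_i\Big)\le\eta(2p+M)\le1+11\varepsilon.\tag{3}$$
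Also $x_\ell\le n+t-kT<n$.

A route is *tame* if all its slacks are at most $K^2$. In a uniform route, a given slack exceeds $K^2$ with probability at most $(1-K^2/M)^\ell\le e^{-K/3}$. Hence at least half of the routes are tame. Put $B=\lceil3\beta\rceil$. Any $B+1$ steps of a tame route span a length greater than $2\beta T+1$.

A *shortcut* of a tame route is a triple $(i,i',u)$ with $1\le i<i'\le\ell$ and $(i',u)\ne(i+1,u_{i+1})$ such that
$$1\le C_u-(z_{i'}-z_i)\le K^2.$$
It is a way of joining two cells of the route by a single step that the route does not take.

A shortcut requires $i'-i\le B$ and
$$\Big|s_u-\sum_{i<j\le i'}s_{u_j}\Big|=O\Big(\frac K{p\lambda}\Big).$$
The expression inside the absolute value is a nonzero linear form in the speeds, with coefficients in $\{0,\pm1\}$. It thus has a bounded density. There are $O(p^2)$ triples to consider, so the expected number of shortcuts is $O(Kp/\lambda)$. By Markov's inequality, whp the speeds are such that

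$(*)$ all but a fraction $o(1)$ of the tame routes have at most $K^2p/\lambda$ shortcuts.

We now bound the overlap of two routes. This is the step that produces the constant $1$.

**Lemma 5.** Fix regular speeds and a tame route $\gamma$ with at most $K^2p/\lambda$ shortcuts. Let $N$ be the number of cells that $\gamma$ shares with a uniform tame route $\gamma'$. Then
$$\mathbb E\Big[\Big(\frac{1+1/K}{q}\Big)^{N}\mathbf 1\{N\ge1\}\Big]\le2(e^\Lambda-1),\qquad\text{where }\Lambda=K^{17}\Big(\frac p\lambda+\frac1p\Big).$$

*Proof.* At the cost of the factor $2$, we draw $\gamma'$ among all routes and count only the tame outcomes.

Let the common cells be $z_{i_1}<\dots<z_{i_N}$, indexed along $\gamma$. The part of $\gamma'$ that leads to a common cell from the previous one is a *link*. The first link begins at the start of $\gamma'$. A later link is *direct* if it is a single step, and *indirect* otherwise. The *pattern* of $\gamma'$ records the indices $i_a$, which links are direct, and the processor of each direct link. It therefore also determines the slacks of the direct links.

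*Probability of a pattern.* Fix a pattern with $r$ direct links. Deleting these $r$ steps from $\gamma'$ gives a reduced route. It has $\ell-r$ steps, its processors come from a fixed set of size $m-r$, and its total slack is at most $M-r$. The number of such reduced routes, divided by the number of routes, is
$$\frac{(m-r)_{\ell-r}}{(m)_\ell}\cdot\frac{\binom{M-r}{\ell-r}}{\binom M\ell}=\frac{(\ell)_r}{(m)_r\,(M)_r}\le(M-p)^{-r}.\tag{4}$$

The reduced route must land on $N-r$ cells prescribed by the pattern. These are the ends of the remaining links, shifted by the lengths of the steps deleted before them. The deleted steps are to be reinserted at these landings, so the pattern and the reduced route determine $\gamma'$.

Draw a reduced route uniformly and condition on its slacks, which we may assume to be at most $K^2$. At least $k_1$ processors are unused at all times. Put
$$\theta_2=K^{11}\Big(\frac1p+\frac1\lambda\Big),\qquad\theta_3=K^{15}\Big(\frac1{p^2}+\frac1\lambda\Big).$$
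By Lemma 3, given the past, the next prescribed cell is reached in two or more steps with probability at most $q\theta_2/2$. It is reached in three or more steps with probability at most $q\theta_3$.

The first link may also be a single step. In that case the rounded capacity of the first processor lies in a prescribed range of $p$ integers, and this processor determines the offset. By regularity, this has probability $\tilde O(1+p/\lambda)/(pk_1)\le q\theta_2/2$.

Set $i_0=0$. Call link $a$ *near* if $i_a-i_{a-1}\le B$, and *far* otherwise. A far link needs at least three steps. Now multiply the probability of the pattern by $((1+1/K)/q)^N$. By (2) and (4), the result is at most a product of weights, one for each link:

- $1-2/K$ for a direct link;
- $2\theta_2$ for any other near link;
- $2\theta_3$ for a far link.

*Sum over patterns.* Call a link other than the first *ordinary* if it copies a step of $\gamma$, or if it is indirect and near. The ordinary links leaving a given cell have total weight at most $1-2/K+2B\theta_2\le1-1/K$. So all sequences of ordinary links leaving that cell, the empty one included, have total weight at most $K$.

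Every other link is the first link, a far link or a shortcut. Let $b_i$ be the number of shortcuts ending at $z_i$. Whatever precedes them, the non-ordinary links ending at $z_i$ have total weight at most
$$e_i=2\theta_3+2\theta_2\mathbf 1\{i\le B\}+b_i.$$
A pattern is a nonempty sequence of non-ordinary links with increasing endpoints, each followed by a sequence of ordinary links. The total weight is thus at most $\prod_i(1+Ke_i)-1$. Finally,
$$K\sum_ie_i\le K\big(2p\theta_3+2B\theta_2+K^2p/\lambda\big)\le\Lambda.\qquad\square$$

**Lemma 6.** The set $R$ is reservable whp.

*Proof.* Assume that the speeds are regular and satisfy $(*)$.

Suppose first that $\lambda>p^{3/2}$. Then $\Lambda=o(1)$, and Lemma 4 applies with $d=0$. Whp some route has only open cells, and (3) concludes the proof.

Suppose now that $\lambda\le p^{3/2}$, and put $d=K^{19}(1+p/\lambda)$. By Lemma 5, the left side of (1) is at most $2\exp(\Lambda-d/(2K))=o(1)$ for almost all $\gamma$. So whp some tame route has at most $d$ closed cells. We repair this route using $Q$ and $\Pi_2$.

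*Isolating the closed cells.* Choose $x_i\in\Pi_1$ in each open cell of the route, and regard index $0$ as open. Divide the route into consecutive blocks, where a block starting at index $i$ ends at the first open index $i'\ge i+K$. Discard the incomplete last block, which has at most $K+d$ steps.

A block is *bad* if it contains a closed cell. The bad blocks have at most $2Kd$ steps in total. We release their processors and keep the other blocks, whose total loss is bounded by (3).

A bad block has length at least $KT/2$. Since $n\le p^{5/2}$, whp $\Pi_1$ has no gap of length $K$ in $[0,n]$. We can therefore divide the bad blocks, at points of $\Pi_1$, into *pieces* of length $(1+\beta+o(1))T$. A piece is longer than a step, so there are at most $2Kd$ pieces. Each of them will be covered by two spares.

*Supply of spares.* Split $Q$ into two fixed halves $Q_1,Q_2$, and put
$$h=\frac{K^6\sqrt\lambda}{p},\qquad N_0=\frac{p}{K^3\sqrt\lambda}.$$
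Say that $v\in Q_2$ *fits* a length $L$ if it has a partner $u\in Q_1$ with $L+h\le c_u+c_v\le L+2h$. We claim that whp at least $N_0$ processors fit each $L$ with $|L/T-1-\beta|\le(\beta-1)/10$.

Put $\omega=h/(4\lambda)$, so that $\omega\le1/p$. The allowed range of $s_u+s_v$ contains an interval $J$ of the grid of mesh $\omega$, lying within $(\beta-1)/5$ of $1+\beta$. There are polynomially many such $J$.

Reveal the speeds of $Q_1$. Whp $\Omega(k_1)$ of them lie in the middle third of $[1,\beta]$, and for these $J-s_u\subseteq[1,\beta]$. By the proof of Lemma 2, whp no point lies in more than $\tilde O(1)$ of the sets $J-s_u$. The number of speeds of $Q_2$ in the union of these sets is then binomial, with mean at least $k_1^2\omega/\tilde O(1)\ge2N_0$. Since $N_0\ge K$, Chernoff's bound and a union bound over $J$ prove the claim.

*Covering the pieces.* Treat the pieces one after the other, and let $[x,x+L]$ be the current one. By regularity, an interval of length $h$ contains at most $K$ capacities. At most $4Kd$ spares have been used so far, and each rules out at most $K$ fitting processors. Since $4K^2d\le N_0/2$, at least $N_0/2$ unused processors $v$ fit $L$ with an unused partner.

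A point in the window $[x+c_v-h,\,x+c_v]$ lets $v$ and its partner cover the piece, with loss at most $2h$. These windows lie inside the piece, where $\Pi_2$ has not yet been examined. Their union has length at least $N_0h/(2K)=K^2/2$. So it misses $\Pi_2$ with probability at most $e^{-K/2}$.

Hence whp all pieces are covered, with total loss at most
$$4Kdh=4K^{26}\Big(\frac{\sqrt\lambda}{p}+\frac1{\sqrt\lambda}\Big)\le\varepsilon.$$
Outside $R$, at most $2k_1+2Kd+K+d\le3k_1$ processors are left unused. $\square$

### 3.3 Completing the mapping

By symmetry, the probability in Lemma 6 does not depend on $R$. So whp at least half of all $k$-sets are reservable. We fix regular speeds and processes $\Pi_1,\Pi_2$ for which this holds. The process $\Pi_3$ is still unexamined.

For each reservable $R$, choose a set $V$ as in Definition 2, and let $E$ be the set of processors outside $V\cup R$. There are at most $p^{4k_1}/2$ possible sets $E$. Hence one of them is shared by a family $\mathcal F$ of at least $p^{-4k_1}\binom pk$ reservable sets.

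Let $A$ be an inclusion-maximal set that is contained in at least a fraction $(2k/p)^{|A|}$ of the members of $\mathcal F$. At most $(k/p)^{|A|}\binom pk$ sets of size $k$ contain $A$, so $2^{|A|}\le p^{4k_1}$. We call the processors of $A\cup E$ *forced*. There are at most $k/K$ of them.

Draw $R$ uniformly among the members of $\mathcal F$ that contain $A$. By maximality, every set $D$ of unforced processors satisfies
$$\Pr(D\subseteq R)\le(2/K^2)^{|D|}.\tag{5}$$

We now work leftwards from the end of the pipeline, with new cells of length $\eta'=\varepsilon/k$. Cell $z$ consists of the points $n-\xi$ with $z\eta'\le\xi<(z+1)\eta'$. Let $k'=k+|E|\le2k$. Draw a uniform order $u_1,\dots,u_{k'}$ of $R\cup E$ and a uniform offset $o\in\{0,\dots,K^2-1\}$. Put
$$z_0=-o,\qquad z_i=z_{i-1}+\lfloor c_{u_i}/\eta'\rfloor-1,\qquad X=\{z_1,\dots,z_{k'-1}\}.$$
Let $\mathcal A$ be the event that no $g$ consecutive processors of the order are all forced. It fails with probability at most $2kK^{-g}=o(1)$.

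**Lemma 7.** There is $\sigma=\tilde O(\varepsilon^3/k)$ such that $\Pr(Z\subseteq X\mid\mathcal A)\le\sigma^{|Z|}$ for every set $Z$ of cells.

*Proof.* Let $|Z|=r\ge1$. Divide the cells from $1$ to $\lfloor kT/(2\eta')\rfloor$ into $\lceil\log p\rceil$ stretches of nearly equal length. The walk always crosses all of them. Choose a stretch containing the fewest cells of $Z$, and ignore those cells. There remain $r'\ge r(1-1/\log p)$ cells, and $r'\ge1$.

Link the remaining cells below the stretch in increasing order, starting from $z_0$. Link those above it in decreasing order, starting from $z_{k'}$. This gives $r'$ links. The one or two links that start from $z_0$ or $z_{k'}$ are *outer*, and the others are *inner*. A link is *direct* if it is a single step of the walk.

By regularity, any $K^2$ consecutive values of $\lfloor c_u/\eta'\rfloor$ are taken by $\tilde O(1)$ processors. The length of an inner link depends only on $Z$. So a direct inner link has $\tilde O(1)$ possible processors, and these candidates do not depend on $R$. A *pattern* specifies which links are direct, together with distinct processors for the direct inner links. There are $\tilde O(1)^{r'}$ patterns. Fix one that is compatible with $\mathcal A$.

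Given $R$ and $o$, both ends of the walk are known. Reveal the order from the front to test the links below the stretch, then from the back to test those above it. Throughout, $\Omega(k/\log p)$ processors remain unrevealed, because they have to cross the stretch. So a direct link has conditional probability $\tilde O(1/k)$. By Lemma 3, any other link has conditional probability
$$\tilde O\Big(\frac{1+p^2\eta'/\lambda}{k^2}\Big)\le\frac1{kK^2}.$$

We next average over $o$ and $R$. If some outer link is direct, then for each $R$ only $\tilde O(1)$ offsets are possible, which gives a factor $\tilde O(K^{-2})$. By (5), each unforced processor specified by the pattern gives a factor $2K^{-2}$.

Let $G$ be the number of inner links that are not direct or that use an unforced processor. Each of them gains a factor $K^{-2}$. The outer links together gain at least one more such factor, whether they are direct or not. So the pattern has probability at most
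$$\tilde O(1/k)^{r'}K^{-2(G+1)}.$$

The other inner links are single steps of forced processors, and at most $g-1$ of them occur in a row. Hence $r'\le g(G+2)\le2g(G+1)$, which gives $K^{-2(G+1)}\le K^{-r'/g}=\varepsilon^{3r'}$. Summing over patterns, we obtain
$$\Pr(Z\subseteq X\text{ and }\mathcal A)\le\tilde O(\varepsilon^3/k)^{r'}.$$
Since $k/\varepsilon^3\le p$, replacing $r'$ by $r$ costs a factor of at most $p^{r/\log p}=e^r$. Conditioning on $\mathcal A$ costs a factor of at most $2$. $\square$

*Proof of Theorem 2.* The new cells meet $\Pi_3$ independently, each with probability at least $\varepsilon^2/(2k)$. This is much larger than $\sigma\log k'$. By the spread theorem, whp there are a set $R\in\mathcal F$, an order and an offset such that each cell $z_i$ with $1\le i<k'$ contains a point $n-\xi_i$ of $\Pi_3$.

The processors $u_1,\dots,u_{k'-1}$ then cover $[n-\xi_{k'-1},\,n]$, with loss at most $(2k'+K^2)\eta'\le5\varepsilon$. The processors outside $R\cup E$ cover some interval $[0,x]$, with loss at most $1+12\varepsilon$. Let $t'$ be the sum of these two losses, so that $0\le t'\le t$.

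All capacities sum to $n+t$. Therefore
$$(n-\xi_{k'-1})-x=c_{u_{k'}}-(t-t').$$
This length is positive and at most $c_{u_{k'}}$, so the last processor covers the interval in between. Hence whp $\Delta\le1+17\varepsilon$, which is at most $1+p^{-c}$ for a suitable $c>0$. $\square$

## 4 Heuristic

We describe one heuristic for two settings. They are analogous to the experiments of [3] with homogeneous and with heterogeneous communications.

- **Equal data sizes.** All sizes are zero and $n\ge p^{1+\alpha}$. Put $d_j=0$ and $\varphi_j=1$.
- **Random data sizes.** The sizes are uniform on $[0,1]$, independent of each other and of everything else, and $n\ge p^{3/2+\alpha}$. Put $d_j=\varphi_j=j^{-1/2}$.

In both cases, a cut has data size at most $d_j$ with probability $\varphi_j$. The target waste is $t=C\log p$ in the first setting and $t=C\sqrt p$ in the second, where $C$ is a large constant. Note that $t=o(T)$.

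**Colored best fit.** Draw a Poisson number with mean $n/2$, and keep that many interior cuts, chosen uniformly. Give each of them an independent uniform color in $\mathbb Z_a\times\mathbb Z_B$, where $a=\lceil6/\alpha\rceil$ and $B=\lceil3\beta\rceil$. Start at $x=0$. While $j\ge2$ processors are unused, do the following.

1. Sort the unused processors by speed, and give the $i$-th one the color $(i\bmod a,\ j\bmod B)$.
2. Let $\delta$ be the data size at $x$. For each unused processor $u$, compute its reach $e_u=x+s_u(T-\delta-d_j)$. Then find the last cut $x_u\in(x,e_u]$ that has the color of $u$ and a data size of at most $d_j$, if there is one.
3. Choose the processor $u$ that minimizes $e_u-x_u$. Assign $[x,x_u]$ to it, and set $x=x_u$.

The last processor receives the rest of the pipeline. If some step is impossible, the heuristic returns an arbitrary mapping. The colors serve to make the searches independent.

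**Theorem 3.** Colored best fit uses a polynomial number of arithmetic operations. Whp its waste is $O(\log p)$ for equal data sizes and $n\ge p^{1+\alpha}$. Whp it is $O(\sqrt p)$ for independent uniform data sizes and $n\ge p^{3/2+\alpha}$.

*Proof.* The bound on the running time is clear. Up to an event of probability $o(1)$, the color classes are independent Poisson processes on $(0,n)$, of rate $\rho=1/(2aB)$.

At the step with $j$ unused processors, give $u$ the window $[e_u-W_j,\,e_u]$, where $W_j=p^{\alpha/2}/(j\varphi_j)$. This window lies in $(x+T/2,\,x+\beta T]$. It also lies below $n$, because $e_u\le n+t-T$. Call the step *normal* if windows of the same color are disjoint and the chosen cut lies in the window of its processor.

A normal step advances by at least $T/2$, and a color is reused only after $B$ steps. So, while steps are normal, no window meets an earlier window of its color. Until the first abnormal step, we can therefore couple the heuristic with an ideal process in which the distances $e_u-x_u$ are independent exponential variables of rate $\rho\varphi_j$.

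In the ideal process, the processors are chosen in a uniform order, independent of the speeds. Two windows of the same color can meet only if $a+1$ unused speeds lie in an interval of length $O(W_j/\lambda)$. This has probability at most
$$j\cdot O(jW_j/\lambda)^a=O(p^{1-a\alpha/2})=O(p^{-2}).$$
The smallest distance exceeds $W_j$ with probability $\exp(-\rho p^{\alpha/2})$. Hence whp all steps are normal.

The smallest distances are independent exponential variables of rates $\rho j\varphi_j$. By Chebyshev's inequality, their sum is whp $O(\log p)$ in the first setting and $O(\sqrt p)$ in the second. The communication terms add a loss of $O(1+\sum_jd_j)$, which obeys the same bounds.

For $C$ large enough, the first $p-1$ processors thus lose at most $t-2\beta$ in total. This leaves the last processor enough time for its interval and its two communications. $\square$

With random data sizes, this is optimal up to a constant factor.

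**Theorem 4.** For independent uniform data sizes and $n\ge p^{3/2+\alpha}$ with $\alpha>0$ fixed, whp $\Delta=\Theta(\sqrt p)$.

*Proof.* The upper bound is given by Theorem 3. For the lower bound, take $t=\sqrt p/2$. Since $t<T$, a mapping of waste at most $t$ uses all processors.

Fix their order. For $i<p$, let $y_i$ be the loss of the $i$-th processor, and let $\delta_i$ be the data size at its right endpoint. Speeds are at least $1$, so $y_i\ge\delta_i$. The $2p-2$ numbers $\delta_i$ and $y_i-\delta_i$ are thus nonnegative, and they sum to at most $t$. As in Lemma 1, the expected number of such mappings is at most
$$p!\,\frac{t^{2p-2}}{(2p-2)!}\le p\Big(\frac{t^2}{p}\Big)^{p-1}=o(1).\qquad\square$$

## 5 Related work

Partitioning a chain among identical processors goes back to Bokhari [5], and is surveyed by Pınar and Aykanat [14]. The model used here and its NP-hardness come from [3]. Pınar, Tabak and Aykanat [15] give exact polynomial algorithms for a fixed processor order, and also prove NP-completeness for a free order. Benoit, Robert and Thierry [4] study the complexity of fully heterogeneous platforms. These results are worst-case or experimental, and we know of no earlier asymptotic analysis of the optimum with a free order. Probabilistic analysis of partitioning without the interval constraint is classical [6, 12].

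The closest probabilistic result is the theorem of Hegarty and Martinsson [10] on increasing paths in a hypercube with independent vertex labels. It is itself related to the oriented first-passage percolation of Fill and Pemantle [7]. A processor order is a path in the $p$-dimensional hypercube, and the quantity $pt^{p-1}$ of Lemma 1 is also the first moment in [10].

Our problem would be a Poisson variant of theirs if the $2^p$ subset sums of the capacities were more than $t$ apart. That requires exponentially many stages. In Theorem 2, the $2^p$ subsets may share as few as $p^{1+\alpha}$ cuts, so unrelated paths depend on the same random points. Lemmas 5 to 7 show that the threshold survives this dependence.

Several tools are borrowed. The spread theorem [8] builds on the work of Alweiss, Lovett, Wu and Zhang [2], where the passage to a maximal set, as in (5), is also used. Lemma 4 follows [13], which relies on the planting trick of Achlioptas and Coja-Oghlan [1]. Kahn, Narayanan and Park [11] used a finer count of overlaps to remove the logarithm from the spread theorem in another problem. Here both the logarithm and the unspecified constant must be avoided, so we apply the spread theorem to only $o(p)$ processors. Finally, the logarithmic gap between Theorems 2 and 3 resembles the gap for random axial assignment between the optimum [8] and the algorithm of Frieze and Sorkin [9].

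## 6 Conclusion

The freedom to order different-speed processors makes period minimization NP-hard, and we have measured what it buys. For exponential weights, continuously distributed speeds as in Section 2, equal data sizes and $n\ge p^{1+\alpha}$, it reduces the waste from about $p$ stages to one. With uniform data sizes and $n\ge p^{3/2+\alpha}$, the optimal waste is of order $\sqrt p$, and this order is reached in polynomial time.

Several questions remain. Can a polynomial algorithm achieve a waste of $o(\log p)$ for equal data sizes? Does $\Delta$ tend to $1$ whenever $n/p\to\infty$, and for other continuous weight distributions? Our proof uses both the polynomial margin and the Poisson structure. It would also be interesting to find the analogue of Theorem 2 for the minimum latency under a prescribed period.

## References

[1] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 793–802, 2008.

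[2] R. Alweiss, S. Lovett, K. Wu and J. Zhang. Improved bounds for the sunflower lemma. *Ann. of Math.* 194:795–815, 2021.

[3] A. Benoit, V. Rehn-Sonigo and Y. Robert. Multi-criteria scheduling of pipeline workflows. INRIA Research Report 6232, arXiv:0706.4009, 2007.

[4] A. Benoit, Y. Robert and E. Thierry. On the complexity of mapping linear chain applications onto heterogeneous platforms. LIP Research Report 2008-32, 2008.

[5] S. H. Bokhari. Partitioning problems in parallel, pipelined, and distributed computing. *IEEE Trans. Computers* 37, 1988.

[6] E. G. Coffman and G. S. Lueker. *Probabilistic Analysis of Packing and Partitioning Algorithms*. Wiley, 1991.

[7] J. A. Fill and R. Pemantle. Percolation, first-passage percolation and covering times for Richardson's model on the $n$-cube. *Ann. Appl. Probab.* 3, 1993.

[8] K. Frankston, J. Kahn, B. Narayanan and J. Park. Thresholds versus fractional expectation-thresholds. *Ann. of Math.* 194:475–495, 2021. Numbering as in arXiv:1910.13433.

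[9] A. Frieze and G. B. Sorkin. Efficient algorithms for three-dimensional axial and planar random assignment problems. *Random Structures Algorithms* 46, 2015.

[10] P. Hegarty and A. Martinsson. On the existence of accessible paths in various models of fitness landscapes. *Ann. Appl. Probab.* 24:1375–1395, 2014.

[11] J. Kahn, B. Narayanan and J. Park. The threshold for the square of a Hamilton cycle. *Proc. Amer. Math. Soc.* 149, 2021.

[12] N. Karmarkar, R. M. Karp, G. S. Lueker and A. M. Odlyzko. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.* 23, 1986.

[13] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.

[14] A. Pınar and C. Aykanat. Fast optimal load balancing algorithms for 1D partitioning. *J. Parallel Distrib. Comput.* 64, 2004.

[15] A. Pınar, E. K. Tabak and C. Aykanat. One-dimensional partitioning for heterogeneous systems: theory and practice. *J. Parallel Distrib. Comput.* 68:1473–1486, 2008.
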